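# Gradient Descent for Shallow Transformers: Sharp Dimension-Free Rates and Polylogarithmic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

How many attention heads does gradient descent need to fit a target in the Transformer's neural tangent space? For a shallow Transformer with $m$ heads, Arda, Cayci and Eryilmaz (2026) bound the training loss after $\tau$ projected steps by $\tau^{-1/2}+m^{-1/2}$, up to factors that grow with the token dimension $d$ and the sample size $n$. We prove the last-iterate rate $\tau^{-1}+m^{-1}$, with constants free of $d$, $n$ and the sequence length $T$, and show that both terms are sharp. In fixed dimension, with an analytic activation such as $\tanh$, we go further. Any slack in the projection radius lowers the width term to $m^{-2}$, up to logarithms. With a slightly wider initialization, unprojected gradient descent reaches loss $\varepsilon$ using only $\mathrm{polylog}(1/\varepsilon)$ heads, for every $n$ and $T$.

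## 1 INTRODUCTION

Training a Transformer is a nonconvex problem in which the softmax couples all tokens. The neural tangent kernel (NTK) approach handles this by comparing the model with its linearization at initialization. At finite width the comparison incurs two errors: the random heads sample the limiting kernel imperfectly, and they move during training. These errors determine how many heads the theory requires.

Arda, Cayci and Eryilmaz (2026) carry out this comparison for a shallow softmax Transformer with $m$ independent heads, without assuming a spectral gap for the kernel matrix. Their main theorem concerns targets with a bounded transportation mapping. With probability $1-\delta$, the best and the averaged iterate of projected gradient descent have training loss of order at most
$$
\frac{d_\delta^2}{\sqrt\tau}+\sqrt{\frac{d_\delta\log(n/\delta)}{m}}+\sqrt{\frac{d_\delta^3}{m}},\qquad d_\delta=d+\log(m/\delta). \tag{1}
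$$
To guarantee loss $\varepsilon$, this asks for about $(d^3+d\log n)\varepsilon^{-2}$ heads and $d^4\varepsilon^{-2}$ steps.

We keep their architecture, loss and targets, and improve (1) as follows.

- **A sharp dimension-free rate.** With a constant step size, the last iterate has loss $O(1/\tau+1/m)$, independently of $d$, $n$ and $T$. The projection can be removed at the cost of a squared logarithm in the width (Theorem 1).
- **A rate beyond Monte Carlo.** For analytic activations and fixed $d$, the same algorithm and initialization give $O(1/\tau)+\widetilde O(1/m^2)$, provided the output weights have some slack in their projection radius (Theorem 2).
- **Polylogarithmic width.** If the initial weights are uniform on an interval of length of order $\sqrt{\log(1/\varepsilon)}$, unprojected gradient descent needs only $\mathrm{polylog}(1/\varepsilon)$ heads. This holds for analytic activations, fixed $d$, and every target in the reproducing kernel Hilbert space (RKHS) of the Gaussian NTK (Theorem 3).
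- **Lower bounds.** No training method improves the exponent in $1/m$ with constants polynomial in $d$. No method that stays near the standard Gaussian initialization achieves polylogarithmic width (Proposition 1).

**Technical challenges and ideas.** (i) The powers of $d$ in (1) come from the norm of the value vector. We replace this norm by an attention-weighted second moment, whose tails do not depend on $d$ or $T$ (Lemma 1). (ii) We linearize at the current iterate and let the comparison point change at every step (Lemmas 3 and 4). (iii) Each head is analytic in its parameters, uniformly over sequences, so the network is nearly determined by polylogarithmically many moments of its heads (Lemma 5). A small change in the output weights of the comparison point matches these moments exactly. This cancels the sampling error and the linearization error together (Lemma 6).

The appendix contains all proofs.

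## 2 RELATED WORK

**NTK analysis.** The kernel regime goes back to Jacot et al. (2018) and Chizat et al. (2019). Polylogarithmic width is known for classification under a margin assumption (Ji and Telgarsky, 2020). For regression on general NTK targets, the guarantees we know require polynomial width. Nguyen and Mücke (2023) need width at least linear in the training horizon for two-layer networks, and Zhou et al. (2026) need a higher power for deep networks. Both treat noisy labels and population risk, which we do not. Richards and Kuzborskij (2021) exploit the weak convexity of wide networks, and Gentile and Welper (2022) obtain rates polynomial in the width in one dimension. Our model with $T=1$ is a two-layer network, and to our knowledge Theorem 3 is new in that case too.

**Nonasymptotic theory for Transformers.** Wu et al. (2023) obtain linear convergence from a well-conditioned feature matrix, at width polynomial in $n$. Deora et al. (2024) study multi-head attention for classification. Goel et al. (2026) analyze preconditioned training of softmax self-attention.

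**Origins of the techniques.** Transportation mappings are due to Ji, Telgarsky and Xian (2020), and Cayci and Eryilmaz (2024) use them for finite-time bounds. The recursion in Lemma 3 is classical (Nesterov, 2013). Related arguments for nonconvex problems appear in Bhandari and Russo (2019) and Fatkhullin et al. (2024), and Gupta et al. (2021) study path lengths of gradient descent. For frozen features, it is known that reweighting random nodes can beat Monte Carlo (Bach, 2017). Lemma 6 adapts local polynomial reproduction (Wendland, 2005) and concentration of polynomial Gram matrices (Cohen et al., 2013) to nodes that move during training. The counting step in Proposition 1(c) follows Bartlett and Williamson (1996). Li et al. (2020) study the limits of bounded random weights, a phenomenon related to Proposition 1(d).

**Comparison to Arda et al. (2026).** We take from that paper the model, the symmetric initialization, the transported parameters, and the interpretation of attention derivatives as covariances. The table lists sufficient resources for loss $\varepsilon$ at fixed confidence.

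| Result | Algorithm | Initialization | Activation | Heads | Steps |
|---|---|---|---|---|---|
| Arda et al. | ProjGD | Gaussian | twice differentiable | $\widetilde O((d^3+d\log n)\varepsilon^{-2})$ | $\widetilde O(d^4\varepsilon^{-2})$ |
| Theorem 1(a) | ProjGD | Gaussian | twice differentiable | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1})$ |
| Theorem 1(b) | GD | Gaussian | twice differentiable | $\widetilde O(\varepsilon^{-1})$ | $O(\varepsilon^{-1})$ |
| Theorem 2 | ProjGD | Gaussian | analytic | $\widetilde O_d(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1})$ |
| Theorem 3 | GD | uniform | analytic | $\mathrm{polylog}_d(1/\varepsilon)$ | $\widetilde O_d(\varepsilon^{-1})$ |

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for linear and bilinear maps. For vector-valued $g$, $\nabla g$ is the Jacobian. We put $p=d^2+d$ and $\gamma=\mathcal N(0,I_p)$. The empirical inner product is $\langle g,g'\rangle_n=\frac1n\sum_jg(X^{(j)})g'(X^{(j)})$, with norm $\|\cdot\|_n$. Positive constants $c,C$ may change from line to line, and never depend on $m,n,T,\tau,\delta$.

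## 3 PROBLEM SETUP

### 3.1 Data

An input is a sequence $X=(X_1,\dots,X_T)\in\mathbb R^{d\times T}$ with $\max_t\|X_t\|\le1$. It comes with a nontrainable query $q_X$ satisfying $\|q_X\|\le1$. The inputs $X^{(1)},\dots,X^{(n)}$ are arbitrary and fixed before initialization. The labels are $y^{(j)}=f^\star(X^{(j)})$.

### 3.2 Transformer Architecture

A head with parameters $\theta=(U,\operatorname{vec}W)\in\mathbb R^p$ computes
$$
\alpha_t(X;W)=\frac{\exp(X_t^\top Wq_X)}{\sum_{t'}\exp(X_{t'}^\top Wq_X)},\qquad h_X(\theta)=\sigma\Big(\sum_t\alpha_t(X;W)\,X_t^\top U\Big).
$$
With $\varphi_i=(c_i,\theta_i)$ and $\varphi=(\varphi_1,\dots,\varphi_m)$, the network is
$$
f_\varphi(X)=\frac1{\sqrt m}\sum_{i=1}^mc_i\,h_X(\theta_i).
$$
We write $\|\varphi\|_{\max}=\max_i\|\varphi_i\|$. Throughout, $|\sigma|,|\sigma'|,|\sigma''|$ are bounded by the entries of $\bar\sigma=(\sigma_0,\sigma_1,\sigma_2)$. Theorems 2 and 3 also use the following condition, which holds for $\tanh$, the logistic function and $\operatorname{erf}$.

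**Assumption A.** For some $\kappa\in(0,1]$ and $\sigma_*<\infty$, the activation extends holomorphically to $\{|\operatorname{Im}z|<\kappa\}$ and is bounded there by $\sigma_*$.

### 3.3 Algorithms for Empirical Risk Minimization

The training loss is $L(\varphi)=\|f_\varphi-f^\star\|_n^2$. Gradient descent (GD) updates all parameters by
$$\varphi^{(s+1)}=\varphi^{(s)}-\eta\nabla L(\varphi^{(s)}).$$
Given positive radii $\rho=(\rho_c,\rho_u,\rho_w)$, ProjGD follows each step by Euclidean projection onto
$$
\Omega_\rho=\Big\{\varphi:\ |c_i-c_i^{(0)}|\le\tfrac{\rho_c}{\sqrt m},\ \|U_i-U_i^{(0)}\|\le\tfrac{\rho_u}{\sqrt m},\ \|W_i-W_i^{(0)}\|_F\le\tfrac{\rho_w}{\sqrt m}\ \text{ for all }i\Big\}.
$$

## 4 OVERVIEW OF MAIN RESULTS

**(Informal) Theorem.** *With high probability, the last iterate satisfies*
$$
L(\varphi^{(\tau)})\lesssim
\begin{cases}
\tau^{-1}+m^{-1} & \text{for ProjGD, uniformly in } d,\\
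\tau^{-1}+m^{-2}\,\mathrm{polylog}(m) & \text{for ProjGD with slack, analytic }\sigma,\text{ fixed }d,\\
\tau^{-1}\,\mathrm{polylog}(\tau) & \text{for GD with wider initialization, analytic }\sigma,\text{ fixed }d,\ m\ge\mathrm{polylog}(\tau).
\end{cases}
$$

Section 5.5 gives the precise statements. They have three features in common.

- **No dependence on sample size or sequence length.** Neither $n$ nor $T$ appears, even logarithmically.
- **No conditioning assumption.** The inputs may be arbitrarily close to each other.
- **All layers are trained.** The comparison points below are used only in the analysis.

## 5 TRANSFORMER NTK ANALYSIS

### 5.1 Transformer Gradient Analysis

The derivatives of a head are controlled by
$$S(X;\theta)=1+\sum_t\alpha_t(X;W)\,(X_t^\top U)^2 .$$

**Lemma 1 (Derivative envelope).** *If $\|\theta'-\theta\|\le r$, then*
$$h_X(\theta')^2+\|\nabla h_X(\theta')\|^2+\|\nabla^2h_X(\theta')\|\le C_r\,S(X;\theta),$$
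*where $C_r$ depends only on $\bar\sigma$ and $r$. For $\theta\sim\gamma$ and every $X$, we have $\mathbb Ee^{(S-1)/4}\le\sqrt2$, $\mathbb ES^2\le6$, and $\mathbb ES^k\le(3k)^k$ for all integers $k\ge1$.*

### 5.2 Initialization

Let $m$ be even and let $\mu$ be a law on $\mathbb R^p$. For $i\le m/2$, draw $\theta_i^{(0)}\sim\mu$ and uniform signs $c_i^{(0)}$, all independently. Set $\theta^{(0)}_{i+m/2}=\theta^{(0)}_i$ and $c^{(0)}_{i+m/2}=-c^{(0)}_i$, so that $f_{\varphi^{(0)}}=0$. Arda et al. use $\mu=\gamma$.

Put $B_i=\|S(\cdot\,;\theta_i^{(0)})\|_n$, and let $\bar B$ and $B_{\max}$ be the average and the maximum of these numbers. The linear model at $\varphi$ is
$$f^{\rm lin}_\varphi(\psi)=f_\varphi+\langle\nabla_\varphi f_\varphi,\psi-\varphi\rangle .$$

**Lemma 2 (Local bounds).** *If $\varphi$ and $\psi$ are within $r$ of $\varphi^{(0)}$ in $\|\cdot\|_{\max}$, then*
$$
\|\nabla L(\varphi)\|^2\le C_r\bar BL(\varphi),\qquad \sqrt{L(\varphi)}\le\|f^\star\|_n+C_r\sqrt{\bar B}\,\|\varphi-\varphi^{(0)}\|,
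$$
$$
\|\nabla^2L(\varphi)\|\le C_r\Big(\bar B+B_{\max}\sqrt{L(\varphi)/m}\Big),\qquad \|f_\psi-f^{\rm lin}_\varphi(\psi)\|_n\le\frac{C_r}{\sqrt m}\sum_iB_i\|\psi_i-\varphi_i\|^2 .
$$

### 5.3 Transportation Mappings

A transportation mapping is a measurable function $v=(v_c,v_\theta):\mathbb R^p\to\mathbb R\times\mathbb R^p$, where $v_\theta=(v_u,v_w)$. It acts on a function $g$ of $\theta$ by $v[g]=v_c\,g+\nabla g\cdot v_\theta$. Our targets have the form
$$f^\star(X)=\int v[h_X]\,d\gamma .$$

The class $\mathcal F_{\bar\nu}$ of Arda et al. requires $|v_c|\le\bar\nu_c$, $\|v_u\|\le\bar\nu_u$ and $\|v_w\|\le\bar\nu_w$ everywhere. They also let $v$ depend on the sign $c$, but averaging over that sign gives the same class.

The class $\mathcal H_\nu$ requires only $\int\|v\|^2d\gamma\le\nu^2$. It is the ball of radius $\nu$ in the RKHS of the Transformer NTK, and it contains $\mathcal F_{\bar\nu}$ for $\nu=\|\bar\nu\|$. By Lemma 1, its members satisfy $|f^\star|\le C\nu$. Both classes are always defined using $\gamma$, whatever the initialization law.

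The transported parameters are
$$\tilde\varphi_i(v)=\varphi_i^{(0)}+m^{-1/2}\big(v_c(\theta_i^{(0)}),\ c_i^{(0)}v_\theta(\theta_i^{(0)})\big).$$

**Definition 1.** A point $\psi$ is an *$\varepsilon$-comparator at $\varphi$* if $\|f^{\rm lin}_\varphi(\psi)-f^\star\|_n\le\varepsilon$.

The next two lemmas reduce convergence to the construction of comparators.

**Lemma 3 (ProjGD).** *Suppose that $\|\nabla^2L\|\le1/\eta$ on $\Omega_\rho$, and that every $\varphi\in\Omega_\rho$ has an $\varepsilon$-comparator in $\Omega_\rho$. Then ProjGD satisfies $L(\varphi^{(\tau)})\le\varepsilon^2+8\|\rho\|^2/(\eta\tau)$ for all $\tau\ge1$.*

**Lemma 4 (GD).** *Fix $\tau\ge1$, $D>0$ and $r\in(0,\infty]$. Put $\lambda=7(3+\log_2\tau)$ and*
$$\mathcal B=\{\varphi:\ \|\varphi-\varphi^{(0)}\|\le5D,\ \|\varphi-\varphi^{(0)}\|_{\max}\le r\}.$$
*Suppose that $\eta\tau\varepsilon^2\le D^2$ and that the following hold on $\mathcal B$.*

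1. *$\|\nabla^2L\|\le1/\eta$ and $\|\nabla L\|^2\le L/\eta$.*
2. *There is a $(1/\lambda)$-Lipschitz map $\psi$ such that $\psi(\varphi)$ is an $\varepsilon$-comparator at $\varphi$ and $\|\psi(\varphi)-\varphi^{(0)}\|\le D$.*
3. *If $r<\infty$, then $\|\nabla L\|_{\max}\le\frac r2\big(\frac{\|\nabla L\|}{\lambda D}+\frac1{\eta\tau}\big)$.*

*Then GD satisfies $\varphi^{(s)}\in\mathcal B$ and $L(\varphi^{(s)})\le19D^2/(\eta s)$ for $1\le s\le\tau$.*

### 5.4 Corrected Transportation

The fixed comparator $\tilde\varphi(v)$ has error of order $m^{-1/2}$. To improve on it, we approximate each head by polynomials in its parameters.

**Lemma 5 (Local polynomials).** *Under Assumption A there is $C_0=C_0(d,\sigma)\ge2^{10}$ with the following property. Let $\Lambda\ge1$, $R=3\sqrt\Lambda$ and $H\ge C_0\Lambda^{p+5}$. There are a degree $k$ and a partition of $[-R,R]^p$ into at most $H$ congruent cubes, called cells. Each cell $Q$ has an $L^2(\mathrm{Unif}(Q))$-orthonormal basis of the polynomials of degree at most $k$, written as a vector $b_Q$. With $Q^+=\{\theta:\operatorname{dist}(\theta,Q)\le1/H\}$:*

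*(a) the density of $\gamma$ varies by a factor of at most $2$ on $Q$;*

*(b) $\|b_Q\|,\|\nabla b_Q\|,\|\nabla^2b_Q\|\le H$ on $Q^+$;*

*(c) for every $T$ and $X$ there is a vector $A_Q(X)$ such that $g=h_X-\langle A_Q(X),b_Q\rangle$ satisfies $|g|+\|\nabla g\|\le e^{-\Lambda}$ on $Q^+$.*

For $\varphi_i=(c_i,\theta_i)$ and $\psi_i=(c_i',\theta_i')$, define
$$
\Theta_i[g](\varphi,\psi)=m^{-1/2}\big[c_i'\,g(\theta_i)+c_i\nabla g(\theta_i)\cdot(\theta_i'-\theta_i)-c_i^{(0)}g(\theta_i^{(0)})\big].
$$
This is the contribution of head $i$ to the linear model. Indeed, by symmetric initialization,
$$
f^{\rm lin}_\varphi(\psi)(X)=\sum_i\Theta_i[h_X](\varphi,\psi),\qquad \Theta_i[g]\big(\varphi^{(0)},\tilde\varphi(v)\big)=\tfrac1m\,v[g](\theta_i^{(0)}). \tag{2}
$$
Let $I_Q=\{i:\theta_i^{(0)}\in Q\}$. Call a cell *heavy* if $\mu(Q)\ge H^{18}/m$.

**Lemma 6 (Exact moment matching).** *In the setting of Lemma 5, let $\Lambda\ge\log(e/\delta)$ and $m\ge H^{18}$. Let $\mu$ be $\gamma$ or $\mathrm{Unif}([-R,R]^p)$, and fix a transportation mapping $\bar v$ with $\sup\|\bar v\|\le H^2$. Put*
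$$\mathcal N=\{\varphi:\|\varphi-\varphi^{(0)}\|_{\max}\le H^3/\sqrt m\}.$$
*With probability at least $1-\delta/4$, there is a $(1/H)$-Lipschitz map $\psi:\mathcal N\to\mathcal N$ such that, for all $\varphi\in\mathcal N$ and all heavy cells $Q$:*

*(a) $\psi(\varphi)$ differs from $\tilde\varphi(\bar v)$ only in the output weights, by at most $52/(H\sqrt m)$ in each;*

*(b) $\sum_{i\in I_Q}\Theta_i[b_Q](\varphi,\psi(\varphi))=\int_Q\bar v[b_Q]\,d\mu$;*

*(c) $G_Q(\varphi):=\frac1m\sum_{i\in I_Q}b_Q(\theta_i)b_Q(\theta_i)^\top\succeq\frac14\mu(Q)I$.*

### 5.5 Main Results

Throughout, $\delta\in(0,1)$ and probabilities refer to the initialization.

**Theorem 1 (Dimension-free convergence).** *Let $f^\star\in\mathcal F_{\bar\nu}$, $\rho\ge\bar\nu$, $\mu=\gamma$ and $m\ge\log^2(6/\delta)$. There are $c,C$, depending only on $\bar\sigma,\bar\nu,\rho$, such that with probability at least $1-\delta$ the following hold for all $0<\eta\le c$ and $\tau\ge1$.*

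*(a) ProjGD satisfies*
$$L(\varphi^{(\tau)})\le\frac{8\|\rho\|^2}{\eta\tau}+\frac{C\log(6/\delta)}{m}.$$

*(b) If $\eta\tau\le cm/\log^2(6m/\delta)$, then GD satisfies $L(\varphi^{(\tau)})\le19\|\bar\nu\|^2/(\eta\tau)$.*

**Remark 1.** The condition on $m$ excludes only widths at which (1) is bounded below by a constant.

**Theorem 2 (Beyond the Monte Carlo rate).** *In the setting of Theorem 1(a), suppose also that Assumption A holds, $\rho_c>\bar\nu_c$ and $m\ge\log^2(12/\delta)$. There is $C=C(d,\sigma,\bar\nu,\rho)$ such that, with probability at least $1-\delta$, ProjGD satisfies for all $\tau\ge1$*
$$L(\varphi^{(\tau)})\le\frac{8\|\rho\|^2}{\eta\tau}+\frac{C\log^{40(p+5)}(em/\delta)}{m^2}.$$

**Theorem 3 (Polylogarithmic width).** *Suppose that Assumption A holds and $f^\star\in\mathcal H_\nu$. Given $\tau\ge1$, put $\Lambda=\log(e\tau/\delta)$ and $R=3\sqrt\Lambda$, and initialize with $\mu=\mathrm{Unif}([-R,R]^p)$. There are $c,C$, depending only on $d,\sigma,\nu$, such that if*
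$$m\ge C\Lambda^{19(p+5)}\qquad\text{and}\qquad0<\eta\le c/\Lambda,$$
*then with probability at least $1-\delta$, GD satisfies*
$$L(\varphi^{(s)})\le\frac{19\,(\nu R^{p/2}+2)^2}{\eta s}\qquad\text{for all }1\le s\le\tau .$$

**Remark 2.** With $\eta=c/\Lambda$, the final loss is $O(\Lambda^{1+p/2}/\tau)$. Loss $\varepsilon$ is therefore reached in $\widetilde O(1/\varepsilon)$ steps with $O(\log^{19(p+5)}(e/(\varepsilon\delta)))$ heads. The logarithmic exponents in Theorems 2 and 3 are of order $d^2$ and are not optimized. These two theorems concern high accuracy in fixed dimension, while Theorem 1 is the useful bound when $d$ is large.

## 6 LOWER BOUNDS

The following examples have $T=1$. They extend to any $T$ by repeating the token.

**Proposition 1.** *Let $\sigma=\tanh$, $\bar\nu=(1,1,1)$ and $\mu=\gamma$. In each statement the target lies in $\mathcal F_{\bar\nu}$, and the target and data are chosen before initialization.*

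*(a) For every $\eta,\tau$ with $\eta\tau\ge1$, there is an instance with $d=n=1$ on which GD and ProjGD have $L(\varphi^{(\tau)})\ge c/(\eta\tau)$ with probability at least $3/4$, for every $m$ and $\rho$.*

*(b) For $\rho=\bar\nu$, there is an instance with $d=n=1$ on which $\min_{\Omega_\rho}L\ge1/m$ with probability at least $c$, for all large $m$.*

*(c) For every $\xi>0$ there is $c_\xi>0$ such that, for every $m$, some instance with $d\le m^\xi/c_\xi$ has $\inf_\varphi L(\varphi)\ge c_\xi m^{-1-\xi}$. The infimum is over all parameter values.*

*(d) There is a target with $d=1$ such that, for every $m$, some dataset has the following property. With probability at least $1-1/m$, every $\varphi$ with $\|\varphi-\varphi^{(0)}\|_{\max}\le\sqrt{\log m}$ has $L(\varphi)\ge m^{-C}$.*

Parts (a) and (b) show that both terms of Theorem 1(a) are sharp, and that Theorem 2 fails without slack. Part (c) rules out every bound $\mathrm{poly}(d)\,m^{-a}$ with $a>1$, for any algorithm. Part (d) shows that, in the near-initialization regime, polylogarithmic width requires a change of initialization such as the one in Theorem 3.

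## 7 CONCLUSION

Under the target and projection assumptions of Arda et al., constant-step ProjGD has worst-case training loss of order $1/\tau+1/m$, uniformly in dimension, sample size and sequence length. In fixed dimension, analyticity lets training correct its own sampling and linearization errors, and polylogarithmically many heads suffice. Our results concern full-batch training loss with noiseless labels. We leave open their stochastic and statistical versions, as well as the exact power of $m$ for Gaussian initialization in fixed dimension.

## References

- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.
- Arda, E., Cayci, S. and Eryilmaz, A. (2026). Finite-time analysis of gradient descent for shallow Transformers. AISTATS. arXiv:2601.16514.
- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR.*
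- Bartlett, P. and Williamson, R. (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation.*
- Bhandari, J. and Russo, D. (2019). Global optimality guarantees for policy gradient methods. arXiv:1906.01786.
- Cayci, S. and Eryilmaz, A. (2024). Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis. arXiv preprint.
- Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. NeurIPS.
- Cohen, A., Davenport, M. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.*
- Deora, P., Ghaderi, R., Taheri, H. and Thrampoulidis, C. (2024). On the optimization and generalization of multi-head attention. *TMLR.*
- Fatkhullin, I., He, N. and Hu, Y. (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.
- Gentile, R. and Welper, G. (2022). Approximation results for gradient descent trained shallow neural networks in 1d. arXiv:2209.08399.
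- Goel, G., Soltanolkotabi, M. and Bartlett, P. (2026). Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514.
- Gupta, C., Balakrishnan, S. and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *JMLR.*
- Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS.
- Ji, Z. and Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR.
- Ji, Z., Telgarsky, M. and Xian, R. (2020). Neural tangent kernels, transportation mappings, and universal approximation. ICLR.
- Li, M., Sonoda, S., Cao, F., Wang, Y. G. and Liang, J. (2020). How powerful are shallow neural networks with bandlimited random weights? arXiv:2008.08427.
- Nesterov, Y. (2013). Gradient methods for minimizing composite functions. *Math. Program.*
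- Nguyen, M. and Mücke, N. (2023). How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Pinelis, I. and Sakhanenko, A. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*
- Richards, D. and Kuzborskij, I. (2021). Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice.* SIAM.
- Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.
- Wu, Y., Liu, F., Chrysos, G. and Cevher, V. (2023). On the convergence of encoder-only shallow Transformers. NeurIPS.
- Zhou, J., Wang, P., Wagner, D., Lei, Y., Kloft, M. and Ying, Y. (2026). Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.

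# Supplementary Material

## A PROOFS

### A.1 Useful facts

**Fact 1 (Pinelis and Sakhanenko, 1986).** Let $Z_1,\dots,Z_N$ be i.i.d. centered vectors in a Euclidean space, with $\mathbb E\|Z_1\|^k\le\frac12k!\,s^2b^{k-2}$ for all $k\ge2$. With probability at least $1-2e^{-u}$,
$$\Big\|\frac1N\sum_iZ_i\Big\|\le\frac{2bu}N+s\sqrt{\frac{2u}N}.$$

In particular, suppose $\|F\|\le a\mathbf 1_A$. Taking $N=m/2$, $b=2a$ and $s^2=a^2\mu(A)$ gives, with the same probability,
$$
\Big\|\frac1m\sum_{i=1}^mF(\theta_i^{(0)})-\int F\,d\mu\Big\|\le a\Big(\frac{8u}m+2\sqrt{\frac{\mu(A)u}m}\Big). \tag{3}
$$

**Fact 2 (Bonami's lemma; O'Donnell, 2014, Section 9.1).** A multilinear polynomial $g$ of degree at most $k$ in independent uniform signs satisfies $\mathbb Eg^4\le9^k(\mathbb Eg^2)^2$.

**Fact 3 (Anthony and Bartlett, 1999, Theorem 8.3).** If $n\ge P$, then $n$ polynomials of degree at most $\Delta$ in $P$ real variables realize at most $2(2en\Delta/P)^P$ sign vectors, with the convention $\operatorname{sign}0=1$.

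**Fact 4 (Trefethen, 2013, Theorem 8.2).** Let $g$ be holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then some polynomial of degree less than $k$ approximates $g$ on $[-1,1]$ within $2M\varrho^{1-k}/(\varrho-1)$.

### A.2 Proof of Lemma 1

Let $z$ be the argument of $\sigma$ in $h_X$. Differentiate it at $\theta'=(U',W')$ in a unit direction $(u,\Delta)$. Put
$$\xi_t=X_t^\top U',\qquad\omega_t=X_t^\top u,\qquad\beta_t=X_t^\top\Delta q_X,$$
so that $|\omega_t|,|\beta_t|\le1$. Let $\mathsf E$ and $\mathsf{Cov}$ refer to the distribution $\alpha(X;W')$ on tokens. Then
$$
\dot z=\mathsf E\omega+\mathsf{Cov}(\xi,\beta),\qquad\ddot z=2\,\mathsf{Cov}(\omega,\beta)+\mathsf E\big[(\xi-\mathsf E\xi)(\beta-\mathsf E\beta)^2\big].
$$
With $V=\mathsf E\xi^2$, Cauchy–Schwarz gives $|\dot z|\le1+\sqrt V$ and $|\ddot z|\le2(1+\sqrt V)$.

Between $\theta$ and $\theta'$, each logit and each $X_t^\top U$ changes by at most $r$. Hence $\alpha_t(X;W')\le e^{2r}\alpha_t(X;W)$, and
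$$1+\sqrt V\le1+r+e^r\sqrt{S(X;\theta)-1}\le e^r\sqrt{2S(X;\theta)}.$$
The first claim follows from $\dot h=\sigma'\dot z$, $\ddot h=\sigma''\dot z^2+\sigma'\ddot z$ and $S\ge1$.

Under $\gamma$, the weights $\alpha_t$ are independent of $U$, and each $X_t^\top U$ is a centered Gaussian of variance at most one. Jensen's inequality over $t$ gives $\mathbb Ee^{(S-1)/4}\le\sqrt2$ and $\mathbb E(S-1)^k\le(2k-1)!!\le(2k)^k$. Thus $\mathbb ES^2\le1+2+3$, and Minkowski's inequality gives $\mathbb ES^k\le(3k)^k$. ∎

### A.3 Proof of Lemma 2

By Lemma 1 and $|c_i|\le1+r$,
$$\frac1n\sum_j\|\nabla_\varphi f_\varphi(X^{(j)})\|^2\le C_r\bar B .$$
Cauchy–Schwarz gives the first bound. Integrating along the segment from $\varphi^{(0)}$ gives the second.

The Hessian of $f_\varphi(X)$ is block diagonal, and block $i$ has norm at most $C_rm^{-1/2}S(X;\theta_i^{(0)})$. In
$$\nabla^2L=\frac2n\sum_j\nabla f_\varphi(X^{(j)})\nabla f_\varphi(X^{(j)})^\top+\frac2n\sum_j\big(f_\varphi(X^{(j)})-y^{(j)}\big)\nabla^2f_\varphi(X^{(j)}),$$
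block $i$ of the second sum therefore has norm at most $2C_rB_i\sqrt{L/m}$. This proves the third bound.

Taylor's theorem bounds the linearization error at $X$ by $C_rm^{-1/2}\sum_iS(X;\theta_i^{(0)})\|\psi_i-\varphi_i\|^2$. The triangle inequality in $\|\cdot\|_n$ gives the fourth bound. ∎

### A.4 Proof of Lemma 3

Let $\psi$ be an $\varepsilon$-comparator at $\varphi$. With $\mathsf r=f_\varphi-f^\star$ and $\mathsf e=f^{\rm lin}_\varphi(\psi)-f^\star$,
$$\langle\nabla L(\varphi),\psi-\varphi\rangle=2\langle\mathsf r,\mathsf e-\mathsf r\rangle_n\le\varepsilon^2-L(\varphi). \tag{4}$$

Write $L_s=L(\varphi^{(s)})$. The point $\varphi^{(s+1)}$ minimizes
$$L_s+\langle\nabla L(\varphi^{(s)}),\varphi-\varphi^{(s)}\rangle+\frac{\|\varphi-\varphi^{(s)}\|^2}{2\eta}$$
over the feasible set. By the Hessian bound, the minimum is at least $L_{s+1}$. Suppose the comparator $\psi$ at $\varphi^{(s)}$ is within distance $D_0$ of $\varphi^{(s)}$. Evaluating at $(1-a)\varphi^{(s)}+a\psi$ and using (4) gives
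$$L_{s+1}-\varepsilon^2\le(1-a)(L_s-\varepsilon^2)+\frac{a^2D_0^2}{2\eta}\qquad(0\le a\le1).$$
Take $a=2/(s+2)$, which equals one at $s=0$. Since $\frac s{s+1}+\frac1{s+2}\le1$, induction yields
$$L_s\le\varepsilon^2+\frac{2D_0^2}{\eta(s+1)}\qquad(s\ge1). \tag{5}$$
Finally take $D_0=\operatorname{diam}\Omega_\rho=2\|\rho\|$. ∎

### A.5 Proof of Lemma 4

Put $\psi^{(u)}=\psi(\varphi^{(u)})$, $e_u=\|\varphi^{(u)}-\psi^{(u)}\|$ and $\ell_u=\|\varphi^{(u+1)}-\varphi^{(u)}\|$. We prove by induction on $s\le\tau$ that $\varphi^{(u)}\in\mathcal B$ and $e_u\le3D$ for all $u\le s$. This holds for $s=0$, since $e_0\le D$. Assume it holds for $s$.

**Loss.** The first $s$ steps stay in the convex set $\mathcal B$. The derivation of (5) applies with the whole space as feasible set and $D_0=3D$. Since $\varepsilon^2\le D^2/(\eta\tau)$,
$$L_u\le\frac{19D^2}{\eta u}\qquad(1\le u\le s). \tag{6}$$
If $s=\tau$, this finishes the proof. Suppose that $s<\tau$.

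**One step.** For $u\le s$, (4) and condition 1 give
$$\|\varphi^{(u+1)}-\psi^{(u)}\|^2\le e_u^2+2\eta(\varepsilon^2-L_u)+\eta L_u\le e_u^2+2\eta\varepsilon^2\le11D^2. \tag{7}$$
Consequently $\ell_u\le7D$ and $\|\varphi^{(s+1)}-\varphi^{(0)}\|\le5D$.

**Path length.** For $u<s$, the Hessian bound gives $\ell_u^2\le2\eta(L_u-L_{u+1})$. By Cauchy–Schwarz and (6), the steps with $2^j\le u<\min(2^{j+1},s)$ have total length at most
$$\sqrt{2^j\cdot2\eta L_{2^j}}\le\sqrt{38}\,D\le7D.$$
There are at most $1+\log_2\tau$ such blocks. Adding $\ell_0$ and $\ell_s$ gives $\sum_{u\le s}\ell_u\le\lambda D$.

**Closing the induction.** Summing condition 3 over $u\le s$ gives $\|\varphi^{(s+1)}-\varphi^{(0)}\|_{\max}\le r$, so $\varphi^{(s+1)}\in\mathcal B$. By (7) and condition 2,
$$e_{u+1}\le\sqrt{e_u^2+2\eta\varepsilon^2}+\ell_u/\lambda\qquad(u\le s).$$
Iterate this using $\sqrt{(a+b)^2+x}\le\sqrt{a^2+x}+b$ for $a,b,x\ge0$. We obtain
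$$e_{s+1}\le\sqrt{D^2+2\eta\tau\varepsilon^2}+D\le3D. \qquad∎$$

### A.6 Proof of Lemma 5

**Holomorphic extension.** Fix $\bar\theta\in[-R,R]^p$, with attention weights $\bar\alpha_t$ and preactivation $\bar z$. Put $\varrho=\kappa/(12\sqrt dR)$, and perturb $\bar\theta$ by a complex vector $(u,\Delta)$ of norm at most $\varrho$.

The logit increments $\beta_t=X_t^\top\Delta q_X$ satisfy $|e^{\beta_t}-1|\le2\varrho$. Hence $Z=\sum_t\bar\alpha_te^{\beta_t}$ satisfies $|Z-1|\le2\varrho\le\frac12$. The new weights $\alpha_t=\bar\alpha_te^{\beta_t}/Z$ are therefore holomorphic, with $|\alpha_t-\bar\alpha_t|\le8\varrho\bar\alpha_t$. Since $\|\bar U\|\le\sqrt dR$,
$$|z-\bar z|\le8\varrho\sqrt dR+(1+8\varrho)\varrho<\kappa .$$
So $h_X$ is holomorphic and bounded by $\sigma_*$ on this complex ball, for every $X$ and $T$.

Let $g$ be the remainder of the degree-$k$ Taylor polynomial of $h_X$ at $\bar\theta$. Cauchy's estimates on complex lines give $|g|\le\sigma_*2^{-k}$ within distance $\varrho/2$ of $\bar\theta$. They then give $\|\nabla g\|\le4\sigma_*2^{-k}/\varrho$ at real points within distance $\varrho/4$. Choose $1\le k\le C\Lambda$ so that the sum of these two bounds is at most $e^{-\Lambda}$.

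**Cells.** Take the coarsest regular partition whose half-side $w$ satisfies
$$w\le\min\Big\{\frac{\varrho}{8\sqrt p},\frac1{4pR}\Big\}.$$
Then $1/w\le C\sqrt\Lambda$, and there are at most $C\Lambda^p$ cells. On a cell, $\|\theta\|^2/2$ varies by at most $2pRw\le\frac12$, which proves (a). For large $C_0$ we have $1/H\le w/k^2$. Thus $Q^+$ lies within $\varrho/4$ of the center of $Q$, which proves (c).

**Basis.** Let $b_Q$ consist of the products of rescaled, normalized Legendre polynomials with total degree at most $k$. There are at most $(k+1)^p$ products, and each univariate factor $P$ is bounded by $\sqrt{2k+1}$ on $[-1,1]$.

Markov's inequality states that differentiation increases the supremum on $[-1,1]$ of a polynomial of degree at most $k$ by a factor of at most $k^2$. Combined with Taylor expansion, it gives
$$|P^{(j)}(x)|\le e\,k^{2j}\sqrt{2k+1}\qquad\text{for }|x|\le1+k^{-2}.$$
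All three norms in (b) are therefore at most
$$p\,(k+1)^{p/2}\big(e\sqrt{2k+1}\big)^pk^4w^{-2}\le C\Lambda^{p+5}. \qquad∎$$

### A.7 Proof of Lemma 6

Fix a heavy cell $Q$. Write $\mu_Q=\mu(Q)$, $b=b_Q$ and $\tilde\varphi=\tilde\varphi(\bar v)$.

**Concentration.** With $u=H$ and $A=Q$, the right side of (3) is at most $a\mu_QH^{-8}$. Apply this to $\mathbf 1_Q$, $\mathbf 1_Qbb^\top$ and $\mathbf 1_Q\bar v[b]$, with $a=1$, $H^2$ and $2H^3$ respectively, using the Frobenius norm for matrices. Lemma 5(a) gives $\int_Qbb^\top d\mu\succeq\frac12\mu_QI$. Hence
$$|I_Q|\le2m\mu_Q,\qquad G_Q(\varphi^{(0)})\succeq(\tfrac12-H^{-6})\mu_QI,$$
$$\Big\|\frac1m\sum_{i\in I_Q}\bar v[b](\theta_i^{(0)})-\int_Q\bar v[b]\,d\mu\Big\|\le2H^{-5}\mu_Q. \tag{8}$$
These bounds hold for all heavy cells except with probability at most $6He^{-H}\le\delta/4$.

On $\mathcal N$, each head moves by at most $H^{-6}$. It stays in $Q^+$, and $G_Q$ changes by at most $4H^{-4}\mu_Q$. This proves (c).

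**The moment defect.** Define
$$y_Q(\varphi)=\int_Q\bar v[b]\,d\mu-\sum_{i\in I_Q}\Theta_i[b](\varphi,\tilde\varphi).$$
With $\Gamma(c,\theta)=c\,b(\theta)$, we have
$$\Theta_i[b](\varphi,\tilde\varphi)=m^{-1/2}\big[\Gamma(\varphi_i)+\nabla\Gamma(\varphi_i)(\tilde\varphi_i-\varphi_i)-\Gamma(\varphi_i^{(0)})\big].$$
The derivative in $\varphi_i$ is $m^{-1/2}\nabla^2\Gamma(\varphi_i)[\,\cdot\,,\tilde\varphi_i-\varphi_i]$. On $\mathcal N$ we have $|c_i|\le2$, so $\|\nabla^2\Gamma\|\le3H$. Also $\|\tilde\varphi_i-\varphi_i\|\le2H^3/\sqrt m$. The derivative therefore has norm at most $6H^4/m$.

By (2), inequality (8) bounds $y_Q(\varphi^{(0)})$. Thus
$$\|y_Q(\varphi)\|\le2H^{-5}\mu_Q+2m\mu_Q\cdot\frac{6H^4}m\cdot\frac{H^3}{\sqrt m}\le13H^{-2}\mu_Q .$$

**The correction.** Put $\omega_Q=G_Q(\varphi)^{-1}y_Q(\varphi)$, so that $\|\omega_Q\|\le52H^{-2}$. Obtain $\psi(\varphi)$ from $\tilde\varphi$ by adding
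$$\zeta_i=m^{-1/2}\langle b_Q(\theta_i),\omega_Q\rangle$$
to the output weight of each $i\in I_Q$, for each heavy cell $Q$. Then (a) holds and $\psi(\varphi)\in\mathcal N$. The correction increases $\sum_{i\in I_Q}\Theta_i[b]$ by exactly $G_Q\omega_Q=y_Q$, which proves (b).

**Lipschitz continuity.** Differentiate in a direction $\dot\varphi$, and put $x^2=\sum_{i\in I_Q}\|\dot\varphi_i\|^2$. Since $Q$ is heavy,
$$\sum_{i\in I_Q}\|\dot\varphi_i\|\le\sqrt{2m\mu_Q}\,x\le\sqrt2\,m\mu_QH^{-9}x.$$
Therefore $\|\dot G_Q\|\le3H^{-7}\mu_Qx$ and $\|\dot y_Q\|\le9H^{-5}\mu_Qx$. From $\dot\omega_Q=G_Q^{-1}(\dot y_Q-\dot G_Q\omega_Q)$ we get $\|\dot\omega_Q\|\le40H^{-5}x$. Hence
$$\Big(\sum_{i\in I_Q}\dot\zeta_i^2\Big)^{1/2}\le\frac{52x}{H\sqrt m}+40H^{-4}x\le\frac xH .$$
Summing squares over the cells bounds the derivative of $\psi$ by $1/H$ on the convex set $\mathcal N$. ∎

### A.8 Proof of Theorem 1

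Put $\nu=\|\bar\nu\|$ and $\tilde\varphi=\tilde\varphi(v)$, where $v$ represents $f^\star$.

**The good event.** Lemma 1 and Jensen's inequality give $\mathbb EB_i^k\le(3k)^k$ for $k\ge2$, and $\mathbb EB_i\le\sqrt6$. Using $k^k\le e^kk!$, we get $\mathbb Ee^{B_i/(6e)}\le2$. Apply a Chernoff bound and a union bound to the $m/2$ independent heads. With probability at least $1-2\delta/3$,
$$\bar B\le6e\Big(\log2+\frac{2\log(3/\delta)}m\Big)\le C,\qquad B_{\max}\le6e\log(3m/\delta)\le C\sqrt m. \tag{9}$$

By (2), $f^{\rm lin}_{\varphi^{(0)}}(\tilde\varphi)$ is an average of $m/2$ independent functions with mean $f^\star$. Their empirical norms are at most $C\nu B_i$. After centering, Fact 1 applies with $s,b\le C\nu$. With probability at least $1-\delta/3$,
$$\|f^{\rm lin}_{\varphi^{(0)}}(\tilde\varphi)-f^\star\|_n\le C\nu\sqrt{\log(6/\delta)/m}.$$

Work on both events, and let $\|\varphi-\varphi^{(0)}\|\le\max(\|\rho\|,5\nu)$. Lemma 2 and (9) give $L\le C$, $\|\nabla^2L\|\le C$ and $\|\nabla L\|^2\le CL$. So the smoothness conditions of Lemmas 3 and 4 hold for $\eta\le c$.

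Comparing both $f^{\rm lin}_\varphi(\tilde\varphi)$ and $f^{\rm lin}_{\varphi^{(0)}}(\tilde\varphi)$ with $f_{\tilde\varphi}$ through Lemma 2 gives
$$
\|f^{\rm lin}_\varphi(\tilde\varphi)-f^\star\|_n\le\frac C{\sqrt m}\sum_iB_i\big(\|\tilde\varphi_i-\varphi_i\|^2+\|\tilde\varphi_i-\varphi_i^{(0)}\|^2\big)+C\nu\sqrt{\frac{\log(6/\delta)}m}. \tag{10}
$$

**Part (a).** We have $\tilde\varphi\in\Omega_\rho$. For $\varphi\in\Omega_\rho$, the sum in (10) is at most $5\|\rho\|^2\bar B$. Apply Lemma 3 with $\varepsilon^2=C\log(6/\delta)/m$.

**Part (b).** For $\|\varphi-\varphi^{(0)}\|\le5\nu$, the sum in (10) is at most $37\nu^2B_{\max}$. Apply Lemma 4 with $D=\nu$, $r=\infty$, the constant map $\psi\equiv\tilde\varphi$, and $\varepsilon^2=C\log^2(6m/\delta)/m$. ∎

### A.9 Proof of Theorem 2

We first record two estimates that are also used for Theorem 3.

Suppose $\varphi_i,\psi_i$ are within $r\le1$ of $\varphi_i^{(0)}$, and $|g|,\|\nabla g\|\le M$ within distance $r$ of $\theta_i^{(0)}$. Write $c_i'g(\theta_i)-c_i^{(0)}g(\theta_i^{(0)})$ as $(c_i'-c_i^{(0)})g(\theta_i)+c_i^{(0)}(g(\theta_i)-g(\theta_i^{(0)}))$. This gives
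$$|\Theta_i[g](\varphi,\psi)|\le6Mr/\sqrt m. \tag{11}$$

Next let $\mathcal A$ be the union of the heavy cells. Suppose that $\int\|v\|^2d\gamma\le\nu^2$, and that $\int_Q\bar v[b_Q]\,d\mu=\int_Qv[b_Q]\,d\gamma$ on each heavy cell. Decompose $h_X$ by Lemma 5(c). The polynomial parts match exactly by Lemma 6(b), and (11) bounds the remainders. So for all $X$ and $\varphi\in\mathcal N$,
$$\Big|\sum_{i:\,\theta_i^{(0)}\in\mathcal A}\Theta_i[h_X](\varphi,\psi(\varphi))-\int_{\mathcal A}v[h_X]\,d\gamma\Big|\le(6H^3+\nu)e^{-\Lambda}. \tag{12}$$

**Choice of parameters.** Put $\Lambda=\log(em/\delta)$ and $H=C_1\Lambda^{p+5}$, where
$$C_1=\max\{C_0,\ 2p,\ \|\rho\|,\ 52/(\rho_c-\bar\nu_c)\}.$$
Work on the good event of Theorem 1, with $\delta/2$ in place of $\delta$. If $m<H^{18}$, the width term in that theorem is at most $CH^{19}/m^2$, and we are done.

Otherwise apply Lemma 6 with $\bar v=v$. Our choice of $C_1$ ensures that $\Omega_\rho\subset\mathcal N$ and $\psi(\varphi)\in\Omega_\rho$.

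**Outside the heavy cells.** There are at most $H$ cells, so
$$\gamma(\mathcal A^c)\le H^{19}/m+2pe^{-R^2/2}\le2H^{19}/m.$$
By (3), at most $3H^{19}$ heads start in $\mathcal A^c$, except with probability $2e^{-H}\le\delta/4$. Apply (11) with $r=\|\rho\|/\sqrt m$, together with Lemma 1 and (9). Each of these heads contributes to the linear model a function of empirical norm at most $CB_i/m\le C\Lambda/m$.

For the target, use $S\le1+4\Lambda+4e^{(S-1)/4-\Lambda}$ and Lemma 1:
$$\Big|\int_{\mathcal A^c}v[h_X]\,d\gamma\Big|\le C\int_{\mathcal A^c}S\,d\gamma\le C\big(\Lambda\gamma(\mathcal A^c)+e^{-\Lambda}\big).$$

Combining these estimates with (12) shows that $\psi(\varphi)$ is a $(CH^{20}/m)$-comparator at every $\varphi\in\Omega_\rho$. Lemma 3 completes the proof. ∎

### A.10 Proof of Theorem 3

Put $D=\nu R^{p/2}+2$ and $H=C_1\Lambda^{p+5}$, and assume $m\ge H^{19}$. We verify the conditions of Lemma 4 with $r=H^3/\sqrt m$, so that $\mathcal B\subset\mathcal N$. The constants $C$ below do not depend on $C_1$. We first choose $C_1\ge C_0$ large, and then $c\le1$ small, both depending only on $d,\sigma,\nu$. In particular, we arrange that $\lambda D\le H$ and $\nu^2R^p\le H$.

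**A bounded transportation mapping.** Every cell has $\mu(Q)\ge1/H$, so all cells are heavy. On $[-R,R]^p$ we have $d\gamma/d\mu\le(2R/\sqrt{2\pi})^p\le R^p$.

Let $\bar v$ be the coordinatewise $L^2(\mu)$ projection of $v\,d\gamma/d\mu$ onto the functions that are polynomials of degree at most $k$ on each cell. Set $\bar v=0$ outside $[-R,R]^p$. The entries of $b_Q$ and $\nabla b_Q$ have degree at most $k$, so
$$\int_Q\bar v[b_Q]\,d\mu=\int_Qv[b_Q]\,d\gamma,\qquad\int\|\bar v\|^2d\mu\le\nu^2R^p .$$
On $Q$, write $\bar v=\Xi b_Q$ for a matrix $\Xi$. Orthonormality gives $\mu(Q)\|\Xi\|_F^2\le\nu^2R^p\le H$. Hence $\|\Xi\|_F\le H$ and $\sup\|\bar v\|\le H^2$.

Apply Lemma 6 to $\bar v$. By (3), except with a further probability $2e^{-H}\le\delta/4$,
$$\|\tilde\varphi(\bar v)-\varphi^{(0)}\|^2=\frac1m\sum_i\|\bar v(\theta_i^{(0)})\|^2\le\nu^2R^p+1 .$$
Lemma 6(a) now gives $\|\psi(\varphi)-\varphi^{(0)}\|\le D$.

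**Condition 1.** Here $B_{\max}\le1+dR^2\le C\Lambda$ and $r\le1$. On $\mathcal B$, Lemma 2 gives $\sqrt L\le C\sqrt\Lambda D\le H$. It then gives $\|\nabla^2L\|\le C\Lambda$ and $\|\nabla L\|^2\le C\Lambda L$. So $\eta\le c/\Lambda$ suffices.

**Condition 2.** The map $\psi$ is $(1/H)$-Lipschitz, and $H\ge\lambda$. By Hölder's inequality and Lemma 1,
$$\Big|\int_{\mathcal A^c}v[h_X]\,d\gamma\Big|\le C\nu\,(\mathbb ES^2)^{1/4}\big(2pe^{-9\Lambda/2}\big)^{1/4}\le Ce^{-\Lambda}.$$
With (12), this shows that $\psi(\varphi)$ is an $\varepsilon$-comparator for $\varepsilon=7H^3e^{-\Lambda}$. Since $\tau\le e^\Lambda$, we have $\eta\tau\varepsilon^2\le49cH^6e^{-\Lambda}$. The quantity $H^6e^{-\Lambda}$ is bounded over $\Lambda\ge1$, so $\eta\tau\varepsilon^2\le4\le D^2$ for small $c$.

**Condition 3.** We show that the gradient cannot concentrate on one head. Fix $\varphi\in\mathcal B$ and put
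$$F(\theta)=\frac2n\sum_j\big(f_\varphi(X^{(j)})-y^{(j)}\big)h_{X^{(j)}}(\theta).$$
Then $\nabla_{\varphi_i}L=m^{-1/2}(F(\theta_i),c_i\nabla F(\theta_i))$. By Lemma 5(c) and $\sqrt L\le H$, on each $Q^+$ we can write $F=\langle a,b_Q\rangle+g$ with
$$|g|+\|\nabla g\|\le\xi:=2He^{-\Lambda}.$$
Lemma 6(c) gives
$$\frac{\|a\|}{2\sqrt H}\le\Big(\frac1m\sum_{i\in I_Q}\langle a,b_Q(\theta_i)\rangle^2\Big)^{1/2}\le\|\nabla L\|+\xi .$$
Thus, for $i\in I_Q$,
$$
\|\nabla_{\varphi_i}L\|\le\frac{3H\|a\|+2\xi}{\sqrt m}\le\frac{8H^{3/2}}{\sqrt m}\big(\|\nabla L\|+\xi\big)\le\frac r2\Big(\frac{\|\nabla L\|}{\lambda D}+\frac1{\eta\tau}\Big).
$$
The last step uses $H\ge2^{10}$, $\lambda D\le H$ and $\eta\tau\le e^\Lambda$. Lemma 4 completes the proof. ∎

### A.11 Proof of Proposition 1

For $T=1$, the network is $f_\varphi(x)=m^{-1/2}\sum_ic_i\tanh(U_i^\top x)$. Unspecified components of $v$ are zero below.

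**Part (a).** Take $v_c=\operatorname{sign}U$, so that $f^\star(x)=\mathbb E\tanh(|U|x)$. Use the single input $x=(96\eta\tau)^{-1/2}$. By concavity, its label satisfies $c_0x\le y\le x$, where $c_0=\mathbb E\tanh|U|$.

With probability at least $3/4$, we have $\frac1m\sum_i(U_i^{(0)})^2\le4$. Within distance $1$ of $\varphi^{(0)}$, it follows that
$$\|\nabla_\varphi f_\varphi(x)\|\le x\Big(\frac1m\sum_i(U_i^2+c_i^2)\Big)^{1/2}\le4x .$$
On the ball of radius $y/(8x)$ about $\varphi^{(0)}$, we therefore have $|f_\varphi(x)|\le y/2$ and $\|\nabla L\|\le12xy$. Projection does not lengthen a step, and $12\eta\tau xy=y/(8x)$. So the first $\tau$ iterates stay in this ball, and
$$L(\varphi^{(\tau)})\ge\frac{y^2}4\ge\frac{c_0^2}{384\,\eta\tau}.$$

**Part (b).** Take $x=1$, $v_c=\operatorname{sign}U$ and $v_u=1$. The label is $y=\mathbb EY(U)$, where $Y=|\tanh|+\tanh'$ is bounded and nonconstant. For $\varphi\in\Omega_\rho$, Taylor's theorem gives
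$$f_\varphi(1)\le\frac1m\sum_iY(U_i^{(0)})+\frac C{\sqrt m}$$
with an absolute constant $C$. By the central limit theorem, the probability that the right side is at most $y-m^{-1/2}$ has a positive limit.

**Part (c).** Fix an odd $k\ge3$ with $2/(k-2)\le\xi$. Put
$$N=\lceil(100k^2m)^{1/(k-2)}\rceil,\qquad d=kN,\qquad n=N^k.$$
Split the coordinates into $k$ blocks of size $N$. For $J\in\{1,\dots,N\}^k$, take the input $x_J=k^{-1/2}\sum_{a=1}^ke_{a,J_a}$.

*Every sign vector is realized by a target.* For a function $g$ of $U$, define
$$(\Pi g)(U)=2^{-k}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\;g(\epsilon_1U_{1,\cdot},\dots,\epsilon_kU_{k,\cdot}).$$
This operator is self-adjoint in Gaussian $L^2$ and does not increase the supremum norm. Let $\chi_J=\Pi[\tanh(U^\top x_J)]$.

The function $\chi_J$ is bounded by one, depends only on the $k$ variables $U_{a,J_a}$, and is odd in each of them. So these functions are orthogonal. Their common $L^2$ norm $\beta$ depends only on $k$. It is positive, since the mixed derivative of $\chi_J$ at zero is $k^{-k/2}\tanh^{(k)}(0)\ne0$.

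Let $g=\sum_Jg_J\chi_J$ with $\sum_Jg_J^2=1$. Conditionally on the absolute values of the coordinates of $U$, this is a multilinear polynomial of degree $k$ in their signs. Fact 2 gives $\|g\|_{L^4}^2\le3^k$. By Hölder's inequality,
$$\|g\|_{L^1}\ge\|g\|_{L^2}^3/\|g\|_{L^4}^2\ge\beta^33^{-k}=:\beta'.$$
Hence, for every $s\in\{\pm1\}^n$, the linear functional $\chi_J\mapsto\beta's_J/\sqrt n$ has norm at most one on the span of the $\chi_J$ in $L^1$. By Hahn–Banach it is represented by a function $w$ with $|w|\le1$. Taking $v_c=\Pi w$ gives a target in $\mathcal F_{\bar\nu}$ with
$$f^\star(x_J)=\mathbb E[w\chi_J]=\beta's_J/\sqrt n .$$

*Networks realize few sign vectors.* We have $\tanh(U_i^\top x_J)=(Y_{iJ}-1)/(Y_{iJ}+1)$, where $Y_{iJ}$ is a product of $k$ of the positive variables $\exp(2U_{i,a,j}/\sqrt k)$. Clear the positive denominators. The sign of $f_\varphi(x_J)$ is then that of a polynomial of degree at most $mk+1$ in $P=m(d+1)\ge mk+1$ variables.

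By Fact 3, the logarithm of the number of network sign vectors is at most
$$P(3+k\log N)\le8k^2mN^2<n/8 .$$
By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{\pm1\}^n$. So some $s$ differs from every network sign vector in more than $n/4$ places. For the corresponding target, $\inf_\varphi L\ge\beta'^2/(4n)$. Finally, $n\le C_km^{1+\xi}$ and $d\le C_km^\xi$.

**Part (d).** Use the target from part (a). Let $\mathsf T_k$ be the Chebyshev polynomials, and put $\omega_j=(j+\frac12)\pi$. Recall the expansions
$$
\tanh z=\sum_{j\ge0}\frac{2z}{z^2+\omega_j^2},\qquad\frac x{x^2+b^2}=\frac2{\sqrt{1+b^2}}\sum_{k\text{ odd}}(-1)^{\frac{k-1}2}e^{-k\operatorname{arsinh}b}\,\mathsf T_k(x).
$$
The second holds for $b>0$ and follows by summing a geometric series at $x=\cos\vartheta$. For $u>0$ and odd $k$, the $k$th Chebyshev coefficient of $\tanh(ux)$ is therefore
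$$(-1)^{\frac{k-1}2}\sum_{j\ge0}\frac4{\sqrt{u^2+\omega_j^2}}\,e^{-k\operatorname{arsinh}(\omega_j/u)} .$$
All terms have the same sign. Keep only $j=0$ and $u=|U|\in[k^{1/3},k^{1/3}+1]$, and use $\operatorname{arsinh}b\le b$. The $k$th coefficient of $f^\star$ then has absolute value $a_k\ge e^{-C_2k^{2/3}}$, for an absolute constant $C_2$.

Put $A=3\sqrt{\log m}$. With probability at least $1-1/m$, all $|U_i^{(0)}|\le2\sqrt{\log m}$. Every $\varphi$ in the statement then has $|U_i|,|c_i|\le A$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, Fact 4 applies to $f_\varphi$ with $M=A\sqrt m$ and $\varrho=e^{1/(2A)}$. It shows that $f_\varphi$ is within $e^{A^2-k/(2A)}$ of a polynomial of degree less than $k$.

Choose an odd $k\in[KA^3,2KA^3]$. For a large absolute constant $K$, this approximation error is at most $a_k/8$.

Take the inputs $x_j=\cos\frac{(2j-1)\pi}{2n}$, $1\le j\le n$. For $n>k$, $\mathsf T_k$ is empirically orthogonal to all polynomials of lower degree, so $|\langle f_\varphi,\mathsf T_k\rangle_n|\le a_k/8$. By convergence of Riemann sums, $|\langle f^\star,\mathsf T_k\rangle_n|\to a_k/2$, and we fix $n>k$ for which this quantity is at least $a_k/4$. Since $\|\mathsf T_k\|_n\le1$,
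$$\sqrt{L(\varphi)}\ge|\langle f_\varphi-f^\star,\mathsf T_k\rangle_n|\ge a_k/8\ge e^{-CA^2}=m^{-9C}. \qquad∎$$
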